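# SUPERLINEAR-IN-RANK INDEPENDENCE-QUERY LOWER BOUNDS FOR VALUE-OBLIVIOUS MATROID ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove lower bounds for randomized algorithms that round a fractional matroid solution using an independence oracle and no value queries. A recent algorithm rounds a convex combination of $t$ bases of a rank-$r$ matroid with $\widetilde O(rt^2/\eta)$ expected queries, losing an $\eta$ fraction of the multilinear value. We show that some polynomial overhead in $t/\eta$ is unavoidable: there are lists of at most $r$ bases for which rounding with loss at most $r^{-5}$ requires $r^{1.001}$ expected queries. In particular, lossless rounding of long lists cannot be nearly linear in the rank. When no list is supplied, we prove an $\Omega(r/(\eta^2\log(1/\eta)))$ bound for small $\eta$ and all $r\ge1/\eta$. Both proofs turn a rounding algorithm into a statistical estimator and simulate its queries while revealing little of the matroid. Neither bound is superlinear in the size of the ground set.

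## 1 INTRODUCTION

Many algorithms for submodular maximization end by rounding a point $x$ of a matroid polytope. Randomized pipage rounding and swap rounding do this without looking at the objective (Calinescu et al., 2011; Chekuri et al., 2010). Their output $R$ satisfies $\mathbb E f(R)\ge F(x)$ for every submodular $f$, where $F$ is the multilinear extension of $f$.

The cost of this step has fallen steadily. Suppose that $x$ is given as a convex combination of $t$ bases of a rank-$r$ matroid. Swap rounding uses $O(r^2t)$ independence queries, and Kobayashi and Terao (2024) reduced this to $\widetilde O(r^{3/2}t)$. Anonymous (2026, Theorem 2.1) then reached nearly linear dependence on the rank. Their algorithm loses an $\eta$ fraction of the value of a monotone objective and uses $O(rt^2\eta^{-1}\log(2r))$ expected queries.

It is natural to ask whether the factor $t^2/\eta$ can be replaced by logarithms. The output has only $r$ elements, and the input already certifies that $x$ is feasible. An algorithm can sample from the list instead of processing all of it, and one query can test $r$ elements at once. Thus the length of the input does not by itself give a lower bound.

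**Our contributions.** We show that such an improvement is impossible.

- **A lower bound for lists of bases.** Rounding a long list with inverse-polynomial loss takes polynomially more than $r$ queries. To our knowledge, no bound of the form $r^{1+\Omega(1)}$ was previously known for this problem.
- **A nearly quadratic accuracy bound without a list.** If only the point $x$ is given, the rate $r/\eta$ is unattainable, even for linear objectives.

An *$\eta$-rounder* is a randomized algorithm that makes no value queries and returns an independent set $R$ with $\mathbb E f(R)\ge(1-\eta)F(x)$ for every normalized monotone submodular $f$.

**Theorem 1.1 (Main result).** *The following bounds hold for the worst-case expected number of independence queries of every $\eta$-rounder.*

*(i) For every sufficiently large $r$ and every $0\le\eta\le r^{-5}$, rounding the average of a given list of at most $r$ bases of a rank-$r$ matroid requires at least $r^{1.001}$ queries.*

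*(ii) For every sufficiently small $\eta>0$ and every $r\ge1/\eta$, rounding a point of the independence polytope of a rank-$r$ matroid, given without a list, requires $\Omega(r/(\eta^2\log(1/\eta)))$ queries.*

By part (i), any general upper bound $r\,t^\alpha\eta^{-\beta}\operatorname{polylog}(rt/\eta)$ with $\alpha,\beta\ge0$ must have $\alpha+5\beta\ge0.001$.

| Result | Input | Independence queries |
|---|---|---|
| Chekuri et al. (2010) | $t$ bases | $O(r^2t)$ |
| Kobayashi and Terao (2024) | $t$ bases | $\widetilde O(r^{3/2}t)$ |
| Anonymous (2026) | $t$ bases | $\widetilde O(rt^2/\eta)$ |
| Theorem 1.1(i), $\eta\le r^{-5}$ | up to $r$ bases | at least $r^{1.001}$ |
| Theorem 1.1(ii), $r\ge1/\eta$ | no list | $\Omega(r/(\eta^2\log(1/\eta)))$ |

Table 1: Bounds for rounding without value queries.

The exponent $1.001$ is not optimized and is far from the upper bounds. The hard lists in part (i) have length close to $r$, so the theorem leaves room for fast lossless rounding of short lists. It does not cover rank oracles or rounding that uses objective values. It also does not determine the accuracy dependence of submodular maximization itself.

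### 1.1 Preliminaries

We write $F(x)=\mathbb E f(R_x)$, where $R_x$ contains each element $e$ independently with probability $x_e$. Logarithms are natural.

Our matroids are described on a vertex set $V$. Each element is a *pin* incident with one vertex, an *edge* incident with two vertices, or *free*. A set is *matchable* if its pins and edges can be assigned to distinct incident vertices. It is independent if it is matchable and has at most $r$ elements. This defines a truncated transversal matroid, whose pins and edges form a bicircular matroid before truncation (Matthews, 1977). We use two consequences of Hall's theorem.

- A set is matchable exactly when no connected component has more pins and edges than vertices. A component with equality is *saturated*. The other components of a matchable set are trees, possibly single vertices.
- A minimal non-matchable set is connected and has one more element than vertices. It therefore contains at most two pins.

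### 1.2 Related Work

The rounding algorithms above are the closest earlier work. Anonymous (2026, Theorem I.25) also rounds a point of denominator $D$ on $n$ coordinates without a list, using $\widetilde O(nD^2\eta^{-5})$ expected queries. Terao (2026) obtains nearly linear submodular maximization by local search, which needs no rounding.

Existing lower bounds concern other tasks. Peng and Rubinstein (2025) prove a nearly linear value-query bound for maximization. For matroid intersection, Harvey (2008) and Blikstad et al. (2023) prove deterministic independence-query bounds of order $n$ and $n\log n$, respectively. Aprile and Ronco (2026) prove a randomized $\Omega(n\log n)$ bound for finding connected components. Banihashem et al. (2026) study oracles whose cost grows with the query size. In our model every query has unit cost.

The statistical obstacle in part (ii) is familiar from Bernoulli factories near the boundary of their domain (Keane and O'Brien, 1994; Huber, 2016; Niazadeh et al., 2020). Our addition is a matroid on which independence queries are no more useful than samples. The union bounds over execution records in part (i) are compression arguments in the style of Gennaro and Trevisan (2000).

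## 2 A LOWER BOUND FOR ROUNDING A LIST OF BASES

We hide a random sign in each input base. An accurate rounder must estimate the average sign well, while learning any one sign takes many queries.

**Theorem 2.1 (Rounding a list).** *Let $s$ be a sufficiently large even square, $N=s^{300}$, $h=N/s$, $t=\lfloor h/\log^2N\rfloor$, and $r=8N+6h$. If $\eta\le r^{-5}$, every $\eta$-rounder makes $\Omega(Ns^{0.4})$ expected independence queries on some average of $t$ disjoint bases of a rank-$r$ truncated transversal matroid.*

Here $Ns^{0.4}=\Theta(r^{1+1/750})$. Consecutive admissible ranks have ratio $1+o(1)$. Adding coloops to all the bases therefore gives Theorem 1.1(i) for every large rank.

### 2.1 The hard distribution

The vertex set $V$ consists of $2N+h$ *ports* and two sides $V_+,V_-$, each containing $N+h$ *leaves*. Thus $r=2|V|$. The ground set is the disjoint union of *blocks* $B_1,\dots,B_t$ of size $r$, and $x_e=1/t$ for every element. The algorithm is given the blocks. Each block independently receives a layout and a content, also independent of each other.

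The *layout* is a uniform bijection $B_i\to V\times\{1,2\}$. The two elements sent to a vertex $v$ form the *cell* of $B_i$ at $v$, and $v$ is their *home*.

The *content* consists of the following uniform choices.

1. Choose a sign $\sigma_i\in\{-1,1\}$.
2. Partition the ports into $N$ *pinned* ports, $N$ *wired* ports, and $h$ *hubs*. Assign exactly $s$ wired ports to each hub.
3. Choose $N/2$ pinned leaves on each side.
4. Assign distinct unpinned leaves to the wired ports, using $N/2+\sigma_ih$ leaves of $V_+$ and $N/2-\sigma_ih$ leaves of $V_-$.

A cell at a pinned vertex $v$ consists of a pin at $v$ and a free element. A cell at a wired port $v$ consists of an edge from $v$ to its hub and an edge from $v$ to its leaf. A fair coin, also part of the content, decides which element of the cell has which role. Every other cell is *empty*, meaning that both its elements are free.

Each block is a base: assign every pin to its vertex, every hub edge to its wired port, and every leaf edge to its leaf.

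### 2.2 Why rounding estimates the signs

Let $\bar\sigma$ be the average sign. The elements incident with $V_+$ have total mass $N+h\bar\sigma$. The ports have only $h$ units of spare capacity, so a good output has exactly one element at all but $O(h)$ leaves on average. Preserving submodular objectives also rules out appreciable positive correlation between different leaves.

Consequently, the number of output elements incident with $V_+$ has mean squared error $O(h\log N)$. This determines $\bar\sigma$ to within $o(t^{-1/2})$, which is impossible while half of the signs remain uncertain.

### 2.3 Why the signs are expensive

Reading a wired cell gives a sample of bias $O(1/s)$ about its block's sign. Far more than $s$ reads are therefore needed per block, and there are nearly $N/s$ blocks. The main work is to show that arbitrary queries can be simulated with few reads.

We replace each unread cell that meets a query by a placeholder pin. If the placeholders create a dependence, at most two of them are responsible. Reading those cells confirms the dependence with constant probability.

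A placeholder accounts for only one element of its cell, so queries containing both elements need more care. If the query uses little of a block, the algorithm rarely succeeds in pairing the two elements. If it uses much of a block and creates no placeholder conflict, the rest of the query must be sparse. The extra edges then almost always fit. Appendix A makes this argument precise.

## 3 A LOWER BOUND FOR ROUNDING WITHOUT A LIST

Without a list, the elements can be generated independently. Placeholders then simulate each query exactly, using a constant expected number of samples.

**Theorem 3.1 (Rounding a point).** *Let $\eta>0$ be sufficiently small and $r\ge1/\eta$. Suppose that an algorithm receives a point $x$ of the independence polytope of a rank-$r$ matroid and returns an independent set $R$ with $\Pr[e\in R]\ge(1-\eta)x_e$ for every $e$. Then it makes $\Omega(r/(\eta^2\log(1/\eta)))$ expected independence queries on some instance with $O(r\eta^{-2}\log r)$ elements.*

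Every $\eta$-rounder satisfies this marginal condition, so Theorem 1.1(ii) follows.

In the instance, leaves come in pairs. One leaf of each pair carries mass about $1$, and the other carries about $1-\gamma$, where $\gamma=\Theta(\eta)$. The rank forces the output to leave about a $\gamma/2$ fraction of the leaves untouched. The marginal condition forces most of these to be the lighter leaves. Identifying enough of them takes nearly $r/\gamma^2$ samples. The proof is in Appendix B.

# SUPPLEMENTARY MATERIAL: COMPLETE PROOFS

## A LISTS OF BASES: PROOF OF THEOREM 2.1

Asymptotic notation refers to $s\to\infty$. We use the further parameters
$$T=\lfloor Ns^{0.4}\rfloor,\qquad q=s^{3/2},\qquad Q=s^2,\qquad a=s^{144},\qquad b=s^{156}.$$
Note that $ab=N$, $8N\le r\le10N$, and $t\le T$.

### A.1 The output estimates the average sign

**Lemma A.1 (Mean squared error).** *Fix any instance from Section 2.1. Let $R$ be the output of an $\eta$-rounder with $\eta\le r^{-5}$, and let $Z$ count its elements incident with $V_+$. Then*
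$$\mathbb E(Z-N-h\bar\sigma)^2=O(h\log N).$$

*Proof.* **Step 1: marginals and pairs.** Apply the rounding guarantee to the counting functions of a set $A$ and of its complement. Since $|R|\le r$ and $x$ has total mass $r$,
$$\big|\mathbb E|R\cap A|-x(A)\big|\le\eta r.\tag{A.1}$$
For $e\ne e'$, the objective $\min\{1,|S\cap\{e,e'\}|\}$ then gives $\Pr[e,e'\in R]\le x_ex_{e'}+3\eta r$. Hence
$$\mathbb E\big[(\mathbf 1_{e\in R}-x_e)(\mathbf 1_{e'\in R}-x_{e'})\big]\le5\eta r.$$

For a leaf $g$, let $Y_g$ count the output elements incident with $g$. Let $y_g\le1$ be the total mass incident with $g$. Then $\sum_gy_g=2N$ and $\sum_{g\in V_+}y_g=N+h\bar\sigma$. No element meets two leaves, and there are at most $r^4$ ordered pairs of elements. Therefore
$$\mathbb E(Z-N-h\bar\sigma)^2\le5+\sum_g\mathbb E(Y_g-y_g)^2\le5+4h+2\sum_g\mathbb E(Y_g-1)^2.\tag{A.2}$$
The last step uses $\sum_g(1-y_g)^2\le\sum_g(1-y_g)=2h$.

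**Step 2: most leaves have one element.** In an assignment of $R$, at least $\sum_g(Y_g-1)_+$ leaf edges occupy ports. Port pins and hub edges also occupy ports, and their total mass is $2N$. By (A.1),
$$\mathbb E\sum_g(Y_g-1)_+\le h+\eta r,\qquad \mathbb E\sum_g(1-Y_g)\le2h+\eta r.$$
It follows that $\sum_g\mathbb E|Y_g-1|=O(h)$.

**Step 3: large counts are negligible.** Put $k=\lceil\log N\rceil$. Under independent rounding, the count $Y'_g$ at $g$ is binomial with mean at most one, so $\mathbb E(Y'_g-k)_+\le1/k!$. Apply the guarantee to the count at $g$ capped at $k$. Together with (A.1), this gives
$$\mathbb E(Y_g-k)_+\le1/k!+2\eta r=O(r^{-4}).$$
Finally, $(Y_g-1)^2\le k|Y_g-1|+r(Y_g-k)_+$. Substituting in (A.2) proves the lemma. □

### A.2 The simulator

Fix the algorithm's random bits and stop it after $T$ queries. Extend it arbitrarily to answer sequences that no instance produces, always outputting at most $r$ elements. The simulator knows all layouts and learns contents gradually. The algorithm sees only the answers.

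**Reading and opening.** Every block starts *closed*. *Opening* it reveals its entire content. *Reading* a cell reveals its two elements, including the hub and leaf if the cell is wired. In the wired case, the block's empty cells at that hub and leaf are also marked as read. An element is read when its cell is.

Let $k_+$ and $k_-$ count a block's read wired cells whose leaves lie in $V_+$ and $V_-$. The block is opened as soon as it has undergone $q$ reads or $|k_+-k_-|\ge s$. A closed block thus has at most $6q$ read elements.

**The state of a query.** For the current query $S$, let $K$ consist of its pins and edges that are read or belong to open blocks. A *pending* cell is an unread cell of a closed block that meets $S$. It is *full* if both its elements lie in $S$. Form $G$ from $K$ by adding one *placeholder* pin at the home of each pending cell.

For a closed block $i$, let $u_i$ count its unread elements in $S$, let $p_i$ count its pending cells, and let $m_i$ count its full pending cells. Put $p=\sum_ip_i$. Then $p_i\le u_i\le2p_i$. All these quantities are updated after each read or opening.

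**Regularity.** The simulator reaches a *checkpoint* only when $G$ is matchable. At a checkpoint, let $z$ be the number of vertices in saturated components of $K$, and put
$$\psi=z^2+\sum_C|C|^2,$$
where $C$ ranges over the vertex sets of tree components of $K$ with at least two vertices.

The *exposure* $\omega(e)$ of $e\in B_i$ is the largest value of $p-p_i$ at any checkpoint so far at which $e$ was an unread element of the query and $B_i$ was closed. It is initially zero. A closed block is *regular* if it satisfies
$$\text{(R1)}\ \ m_i\le u_i^2/N+Q,\qquad\text{(R2)}\ \ \psi u_i^2\le Q^2N^2,\qquad\text{(R3)}\ \ \sum_{e\in B_i}\omega(e)\le QN.$$

**Tests.** A test reveals one bit about the content of a block $i$. It has a *price*, which will bound its failure probability.

- The *broad test* has price $s^{-2.9}$. Let $W$ be the set of vertices incident with $K$ or with placeholders of other blocks. For each hub of block $i$, consider that hub and the leaves of the full pending cells assigned to it. The test passes if each such collection has at most one vertex in $W$.
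- The *narrow test* has price $s^{-20}$. It passes if no full pending wired cell of block $i$ has its hub or leaf in a saturated component of $G$.

If a test would raise the block's total price above $1/100$, the block is opened instead. A block is also opened when it fails a test.

**Algorithm A.1. Answer$(S)$**

0. If $|S|>r$, return *dependent*.
1. While $G$ is not matchable, do the following. If $K$ is not matchable, return *dependent*. Otherwise choose a minimal non-matchable subset of $G$ and read the one or two cells whose placeholders it contains. Call this a *conflict step*.
2. **Checkpoint.** Update the exposures. If some closed block is irregular, open one such block and go to 1.
3. On the first visit to this step for this query, do the following and go to 1.
   - If $p\le b$, call the query *light* and select the closed blocks with $|S\cap B_i|>a$.
   - If $p>b$, call it *heavy* and select the block with $p_i>p/2$, if there is one.
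   - *Clear* every unselected closed block. While it remains closed, examine in a fixed order the pairs of its unread elements in $S$ that have never been examined. Whenever a pair forms a cell, read that cell.
4. Test each selected block that is still closed, using the narrow test for a light query and the broad test for a heavy one. As soon as a block is opened, go to 1.
5. Return *independent*.

All ties are broken by fixed rules. After clearing, only selected blocks have full pending cells. When the algorithm outputs $R$, the simulator reads every remaining unread cell of a closed block that meets $R$.

There are at most $2T+t$ checkpoints in total, and Step 4 is entered at most $T+t$ times.

### A.3 What the reads and tests reveal

Fix a block's sign and the outcomes of at most $2q$ reads. Let $\mu$ be the law of its content conditioned on these data alone.

**Lemma A.2 (Unread cells).** *Under $\mu$, every unread cell has the following properties.*

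*(i) A specified element of the cell is a pin with probability at least $1/5$.*

*(ii) Given that the cell is wired, its hub equals a specified revealed hub with probability at most $2s/N$. It equals any other specified vertex with probability at most $2/N$.*

*(iii) Given also its hub, its leaf equals a specified vertex with probability at most $2/N$.*

*In particular, each of the hub and the leaf lies in a given set $W$ with probability at most $(2|W|+4qs)/N$.*

*Proof.* The law $\mu$ is invariant under permuting the unread ports, permuting the unread leaves of either side, and swapping roles in an unread cell. At least two fifths of each of these three vertex classes are pinned. This proves (i).

A revealed hub has at most $s$ of the at least $N-2q$ unread wired ports. An unrevealed hub is uniform among more than $N$ unread ports. This proves (ii).

Given its side and the pinned leaves, the leaf is uniform among at least $N/2+h-2q\ge N/2$ candidates. This proves (iii). The last assertion follows because each read reveals at most one hub. □

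**Lemma A.3 (Prices).** *For a closed block, take $\mu$ with respect to its current reads and either sign. Every test that the block has passed, or is about to take, fails under $\mu$ with probability at most its price. The total price of all attempted tests is at most $2Ns^{-2.5}$.*

*Proof.* All query parameters below refer to the time of the test, when the block was regular.

**Broad tests.** Here $u_i\ge b/2-6q\ge b/3$. The set $K$ meets at most $\psi$ vertices, and (R3) gives $p-p_i\le QN/u_i$. Using (R2) and (R1),
$$w:=|W|/N\le2Q^2N/u_i^2=O(s^{-8}),\qquad m_i\le2u_i^2/N.$$

A failure is witnessed either by one cell whose hub and leaf lie in $W$, or by two cells with a common hub and both leaves in $W$. Some cells may have been read after a passed test, but those cells alone cannot witness a failure. By Lemma A.2 and $m_i\le5N$, the remaining witnesses have total probability
$$O\Big(m_i\big(w+\tfrac{qs}{N}\big)w+m_i^2\tfrac sNw^2+qm_i\tfrac sNw\Big)=O(m_isw^2+qsw).$$
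The three terms count one unread cell, two unread cells, and one read cell together with one unread cell. Now $m_isw^2=O(sQ^4N/u_i^2)=O(s^{-3})$ and $qsw=O(s^{-5.5})$. This is below the price.

**Narrow tests.** Every closed selected block has $u_i\ge a-6q\ge a/2$, while $\sum_iu_i\le2b$. There are thus at most $4b/a=4s^{12}$ such blocks. Let $M$ be their total number of full pending cells. If at least one such block exists, (R1) and (R2) give
$$M\le4b^2/N+4s^{12}Q=O(s^{14}),\qquad\sqrt\psi\le2QN/a=2s^{158}.\tag{A.3}$$

Each placeholder saturates one tree of $K$. By Cauchy–Schwarz, the saturated components of $G$ contain at most $z+p+\sqrt{p\psi}=O(s^{236})$ vertices. Lemma A.2 bounds the failure probability by $O(Ms^{236}/N)=O(s^{-50})$.

Finally, one visit to Step 4 has total price at most $\max\{s^{-2.9},4s^{-8}\}=s^{-2.9}$. There are at most $2T$ visits. □

The *history* consists of all layouts and everything revealed to the simulator.

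**Lemma A.4 (Posterior law).** *Given the history, the contents of the closed blocks are independent. Given also its sign, each has law $\mu$ conditioned on an event of $\mu$-probability at least $0.99$. Each sign of a closed block has posterior probability at least an absolute constant $c_0>0$.*

*Proof.* Every operation is chosen from the preceding history and inspects one block. The contents consistent with a history therefore form a product set. For a closed block, consistency means having the recorded read outcomes and passing the recorded tests. Lemma A.3 and the price limit give the second assertion.

Write $(y)_k$ for a falling factorial. The likelihood ratio of the read outcomes under the two signs is
$$\frac{(N/2+h)_{k_+}(N/2-h)_{k_-}}{(N/2-h)_{k_+}(N/2+h)_{k_-}}.$$
After cancellation, this is a product of $|k_+-k_-|<s$ factors, each $1+O(1/s)$. The tests change it by a factor between $0.99$ and $1/0.99$. The posterior odds are therefore bounded above and below by positive constants. □

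### A.4 The simulated answers are correct

**Lemma A.5 (Correctness).** *With probability $1-o(1)$, every answer is correct.*

*Proof.* A dependent answer is always correct. Consider an independent answer, and start from an assignment of $G$. Unless a pending cell is both full and wired, it contributes at most one non-free element to $S$. That element can occupy the placeholder's vertex. Only full wired cells need an additional vertex.

**Heavy queries.** All full pending cells belong to one block, which has passed the broad test. Consider one of its full wired cells. If the leaf is outside $W$, assign the leaf edge to the leaf and the hub edge to the home. Otherwise assign the leaf edge to the home and the hub edge to the hub.

In the second case, the test guarantees that the hub is outside $W$ and that no other cell needs it. The block's leaves are distinct, and its cells at hubs and assigned leaves are empty. Thus no vertex is used twice, and the answer is correct.

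**Light queries.** Add to $G$ a virtual edge between the hub and the leaf of every full pending wired cell. If the result is matchable, so is $S$: one real edge takes the vertex assigned to the virtual edge, and the other takes the home.

Suppose that the result is not matchable. The narrow tests place all virtual endpoints in trees of $G$. Some component must therefore consist of $j\ge1$ trees and at least $j+1$ virtual edges. Order the $2M$ potential endpoints by cell, with each hub before its leaf. At least $2(j+1)-j\ge3$ endpoints lie in the same tree as an earlier endpoint.

There are at most $(2M)^6$ choices of three such endpoints and their earlier partners. For a fixed choice, reveal the at most six cells in order. By (A.3), every tree has at most $2s^{158}$ vertices. Under the laws $\mu$, Lemma A.2 bounds the conditional probability of each coincidence by $O(s^{-142})$. Passing to the posterior costs a factor of at most $0.99^{-6}$.

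The error probability for this query is therefore $O(s^{84-426})=O(s^{-342})$. Summing over $T\le s^{301}$ queries proves the lemma. □

### A.5 Few cells are read

**Lemma A.6 (Number of reads).** *With probability at least $0.99-o(1)$, the simulator makes $O(T\log N)$ reads.*

*Proof.* The output causes at most $r$ reads.

**Step 1: conflict steps.** In each chosen cell, fix an element of $S$. If these one or two elements are pins, $K$ becomes non-matchable and the query ends. By Lemmas A.2 and A.4, this has conditional probability at least $1/25-2/100=1/50$. The expected number of conflict steps is at most $50T$. With probability at least $0.99$, there are at most $5000T$.

**Step 2: examined pairs.** In a light query, every cleared block has $u_i\le a$. The query examines at most $\sum_iau_i/2\le ab=N$ pairs.

In a heavy query, every examined element has exposure at least $b/2$. A block is regular at the checkpoint preceding its last clearing. By (R3), at most $2QN/b=2s^{146}$ of its elements are ever examined in heavy queries. They form fewer than $N$ pairs. Thus the whole run examines at most $(T+t)N\le2TN$ pairs.

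**Step 3: successful examinations.** The *short record* lists, in order:

- the answers and openings;
- the elements marked by each conflict read;
- the start and end of each clearing phase, with its light or heavy status and the selected block if heavy.

Each entry includes the number of pairs examined so far. Clearing reads are omitted. There are $2^{O(T\log N)}$ short records with at most $5000T$ conflict steps.

Fix all contents, such a record, and $k$ examination indices in $[2TN]$. We bound the probability, over the layouts, that this record occurs and these are its first $k$ successful examinations.

Replay the run from the record. The answers determine the queries. At an unlisted examination, assume failure without inspecting the layout. At a listed examination, inspect the two elements and abort unless they form a cell. If they do, look up the elements of any further cells that this read marks. Abort if one block has more than $q$ listed examinations.

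This replay determines each successive pair. At a listed examination, neither element has been looked up, and at most $6q$ elements of its block have been. The pair therefore forms a cell with conditional probability at most $1/(r-6q-1)\le2/r$.

A union bound shows that the probability of at least $k$ clearing reads and at most $5000T$ conflict steps is at most
$$2^{O(T\log N)}\binom{2TN}{k}\Big(\frac2r\Big)^k\le2^{O(T\log N)}\Big(\frac{eT}{2k}\Big)^k.$$
This is $o(1)$ for $k=\lceil CT\log N\rceil$ and a sufficiently large constant $C$. □

### A.6 Few blocks are opened

We first record three estimates for a uniform layout.

**Lemma A.7 (Layout estimates).** *Fix $u$ elements of a block.*

*(i) They contain more than $u^2/N+Q$ cells with probability at most $2^{-Q}$.*

*(ii) Fix a matchable $K$ with $\psi u^2>Q^2N^2$. Adding one pin at each of their distinct homes preserves matchability with probability $e^{-\Omega(Q)}$.*

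*(iii) If each element $e$ of the block is forbidden $d_e$ positions of $V\times\{1,2\}$, the layout avoids all forbidden positions with probability at most $2^{-\sum_ed_e/r}$.*

*Proof.* (i) The expected number of collections of $k$ cells among the $u$ elements is
$$\frac1{k!}\prod_{j<k}\frac{(u-2j)(u-2j-1)}{2(r-2j-1)}\le\Big(\frac{eu^2}{2rk}\Big)^k.$$
For $k\ge u^2/N$, this is at most $2^{-k}$.

(ii) Instead select each position independently with probability $u/(2r)$. At most $u$ positions are selected with probability at least $1/2$. Since matchability is preserved under deletion, the original probability is at most twice the new one.

Vertices are now hit independently with probability $\varphi\ge u/(2r)$. The saturated vertices must all be missed, which has probability at most $e^{-\varphi z}$. Each tree $C$ with at least two vertices must be hit at most once. Split it into two nearly equal parts, one of which must be missed. With $\lambda=\varphi|C|$, the probability is at most
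$$1-(1-e^{-\lambda/3})^2\le e^{-\Omega(\min\{\lambda,\lambda^2\})}.$$

These events are independent. Including $\lambda=\varphi z$, we have $\Lambda:=\sum\lambda^2=\varphi^2\psi\ge Q^2/400$. Separating the terms with $\lambda\le1$ gives
$$\sum\min\{\lambda,\lambda^2\}\ge\min\{\Lambda/2,\sqrt{\Lambda/2}\}=\Omega(Q).$$

(iii) Put $g(k)=(k!)^{1/k}$. Brègman's theorem (1973) states that a zero–one matrix with positive row sums $k_e$ has permanent at most $\prod_eg(k_e)$. Since $g(k)\le(k+1)/2$,
$$\frac{g(k+1)}{g(k)}=\Big(\frac{k+1}{g(k)}\Big)^{1/(k+1)}\ge2^{1/r}\qquad(1\le k<r).$$
The probability is zero if some $d_e=r$. Otherwise it is at most $\prod_eg(r-d_e)/g(r)\le2^{-\sum_ed_e/r}$. □

**Lemma A.8 (Closed blocks).** *With probability at least $0.99-o(1)$, at least $t/2$ blocks are closed at the end.*

*Proof.* We bound each cause of opening, intersecting throughout with the event of Lemma A.6.

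**Step 1: the read limit.** At most $O(T\log N/q)=O(Ns^{-1.1}\log N)=o(t)$ blocks reach $q$ reads.

**Step 2: imbalance.** Fix one block's sign, all layouts, and the other contents. Consider the run in which this block's tests are declared to pass without inspecting it. This agrees with the actual run until the block is opened.

In the modified run, the sides of its successively revealed leaves are sampled without replacement from a $\pm1$ population of mean $\pm2/s$. Hoeffding's inequality (1963) bounds the probability that a sum of $k$ such samples deviates from its mean by at least $\lambda$ by $2e^{-\lambda^2/(2k)}$. For $k\le q$, the mean has absolute value at most $2\sqrt s$.

The imbalance therefore reaches $s$ with probability at most $2qe^{-\Omega(\sqrt s)}=o(1)$. This cause opens $o(t)$ blocks in expectation.

**Step 3: tests.** By Lemmas A.3 and A.4, the expected number of failed tests is $O(Ns^{-2.5})$. At most $200Ns^{-2.5}$ blocks exceed the price limit. Both quantities are $o(t)$.

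**Step 4: violations of (R1) or (R2).** The *long record* lists, in order, all answers, checkpoints, reads, and openings. For each read it includes the marked elements and their incidences. For each opening it includes the cause. On the event of Lemma A.6, there are $2^{O(T\log^2N)}$ possible long records.

Fix a record with at least $t/20$ openings caused by (R1) or (R2). Expose the layouts and contents of its opened blocks in their recorded order, without conditioning on the record occurring.

At each such opening, the record and the previously exposed blocks determine both $K$ and the unread elements of the query. The next block's layout is still uniform. By Lemma A.7(i) or (ii), it is compatible with the recorded violation with probability $e^{-\Omega(Q)}$. For (R2), we use that $G$ is matchable at a checkpoint. The record thus occurs with probability $e^{-\Omega(Qt)}$.

**Step 5: violations of (R3).** Fix a record in which a set $I$ of at least $t/20$ blocks is opened because of (R3). For $A\subseteq I$ and an element $e$ of a block in $A$, define $H_e^A$ as follows. It contains the homes of all elements outside the blocks of $A$ that appear together with $e$ at some recorded checkpoint, both being unread query elements of closed blocks.

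These sets depend only on the record and the layouts outside $A$. If the record occurs, the home of $e$ avoids $H_e^A$, because placeholders at a checkpoint occupy distinct vertices.

Suppose that the record occurs, and choose $A\subseteq I$ uniformly. Consider $e\in B_i$ with $i\in I$, and a checkpoint attaining $\omega(e)$. For each of the $\omega(e)$ placeholders from other blocks, the probability that $i\in A$ while that placeholder's block is outside $A$ is at least $1/4$. Consequently some $A$ satisfies
$$\sum_{i\in A}\sum_{e\in B_i}|H_e^A|\ge|I|QN/4.\tag{A.4}$$

For a fixed $A$, condition on the layouts outside it. If (A.4) holds, Lemma A.7(iii) with $d_e=2|H_e^A|$ bounds the probability of all the required avoidances by $2^{-|I|Q/20}$. Summing over the $2^{|I|}$ choices of $A$ shows that this record also has probability $e^{-\Omega(Qt)}$.

Finally, $Qt=\Theta(Ns/\log^2N)$, so $T\log^2N=o(Qt)$. A union bound over long records shows that at most $t/10$ blocks are opened for irregularity, except with probability $o(1)$. Markov's inequality for Steps 2 and 3 completes the proof. □

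### A.7 Completing the lower bound

*Proof of Theorem 2.1.* Suppose that an $\eta$-rounder makes at most $T/10$ expected queries on every instance of the distribution. Put
$$\widehat\sigma=(Z-N)/h,\qquad\delta=(\log N)^{-1/4}.$$
Call a run *successful* if it stops within $T$ queries and $|\widehat\sigma-\bar\sigma|\le\delta/\sqrt t$.

With the true oracle, Lemma A.1 bounds the probability of a larger estimation error by
$$O\Big(\frac{t\log N}{h\delta^2}\Big)=o(1).$$
The algorithm stops within $T$ queries with probability at least $0.9$. By Lemma A.5, the simulated run is therefore successful with probability at least $0.9-o(1)$.

On the other hand, the final history determines $\widehat\sigma$, because every output element has been revealed. Condition on the algorithm's random bits and on a final history with at least $t/2$ closed blocks. By Lemma A.4, their signs are independent and have variances bounded below by a positive constant. The Berry–Esseen theorem shows that their sum falls in any fixed interval of length $2\delta\sqrt t$ with probability $O(\delta+t^{-1/2})=o(1)$.

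By Lemma A.8, the simulated run is successful with probability at most $0.01+o(1)$. This is a contradiction, so some instance requires more than $T/10$ expected queries. □

## B POINTS WITHOUT A LIST: PROOF OF THEOREM 3.1

### B.1 The instance

Let $\gamma=1/\lfloor1/(200\eta)\rfloor$, so that $200\eta\le\gamma\le400\eta$. It suffices to treat $r=(4-\gamma)k\ge1/(2\eta)$, where $k$ is a multiple of $1/\gamma$. Every rank in the theorem is obtained from such a rank, at least half as large, by adding coloops of mass one.

There are $2k$ ports and $k$ pairs of leaves. In each pair, a fair coin chooses one *tight* leaf. Set $w_g=1$ for a tight leaf $g$, and $w_g=1-\gamma$ for the other leaf.

Each port owns $D=\lceil C\eta^{-2}\log r\rceil$ elements, and ownership is public. Given the coins, each element independently becomes a pin at its port with probability $2k/r$, or an edge from its port to leaf $g$ with probability $w_g/r$. Set
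$$x_e=\frac{(1-\eta)r}{2kD}.$$

Call the instance *good* if the pins at each port have mass in $[1-2\eta,1]$ and the edges at each leaf $g$ have mass in $[(1-2\eta)w_g,w_g]$. For a large constant $C$, Chernoff bounds show that it is good with probability at least $1-\eta$.

On a good instance, every set of at most $r$ elements with at most one pin per port and one edge per leaf is independent. These constraints define a laminar matroid of rank $r$ whose polytope contains $x$. Thus our matroid has rank $r$, and $x$ is a valid input.

**Lemma B.1 (Untouched leaves).** *On a good instance, let $U$ count the leaves untouched by the output, and let $A$ count the untouched tight leaves. Let $d$ be $2k$ minus the number of output pins. Then*
$$d\ge0,\qquad\mathbb Ed\le6\eta k,\qquad U\ge\gamma k-d,\qquad\mathbb EA\le9\eta k.$$

*Proof.* The output has at most $2k$ pins, and their expected number is at least $(1-3\eta)2k$. It has at most $r-(2k-d)$ edges, so $U\ge4k-r-d=\gamma k-d$.

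Its pins and its edges to tight leaves meet at most $3k-A$ vertices. There are therefore at most $3k-A$ of them. Their expected number is at least $(1-3\eta)3k$, which gives the last bound. □

### B.2 Queries are no stronger than samples

**Lemma B.2 (Exact simulation).** *Every independence query can be answered correctly by revealing at most eight new elements in conditional expectation. Given the coins, the types of the successively revealed elements are independent samples from the distribution above.*

*Proof.* Reject a set of size greater than $r$. Otherwise replace each unrevealed element by a placeholder pin at its port. If the resulting set is matchable, so is the query. If the revealed part alone is not matchable, the query is dependent.

In the remaining case, reveal the one or two placeholders of a minimal non-matchable set, and repeat. With probability at least $(2k/r)^2\ge1/4$, they are pins and the query ends. Each element is chosen before its type is seen, which gives the sampling assertion. □

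*Proof of Theorem 3.1.* Suppose that the algorithm makes at most $T_0\ge1$ expected queries on every good instance. Simulate it for at most $10T_0$ queries, and then reveal its output if it has produced one of size at most $r$.

Let $J$ be the event that such an output is produced and that at most $m=800T_0+r$ elements are revealed in total. By Lemma B.2 and Markov's inequality, the probability that $J$ holds and the instance is good is at least $3/4$. Lemma B.1 then gives
$$\mathbb E[U\mathbf 1_J]\ge\tfrac34\gamma k-6\eta k,\qquad\mathbb E[A\mathbf 1_J]\le10\eta k.\tag{B.1}$$
The second bound includes at most $\eta k$ from bad instances.

Let $n_g$ count the revealed edges at leaf $g$. For a pair $g,g'$, the posterior odds that $g$ is tight are $(1-\gamma)^{n_{g'}-n_g}$. Call the pair *undecided* if $|n_g-n_{g'}|\le1/\gamma$. For small $\gamma$, each leaf of an undecided pair is tight with posterior probability at least $1/4$.

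Suppose that $m\le cr/(\gamma^2\log(1/\gamma))$ for a small absolute constant $c$. Given the coins, one sample changes $n_g-n_{g'}$ by at most one, with mean $\pm\gamma/r$ and variance at most $2/r$. The drift over $m$ samples is at most $1/(2\gamma)$.

Freedman's inequality (1975) states that a martingale with increments bounded by $2$ and total conditional variance at most $v$ ever deviates by $\lambda$ with probability at most $2\exp(-\lambda^2/(2v+4\lambda/3))$. Take $v=2m/r$ and $\lambda=1/(2\gamma)$. For sufficiently small $c$ and $\gamma$, a pair ever ceases to be undecided within $m$ samples with probability at most $\gamma/100$.

The event $J$ and the untouched leaves are determined by the revealed data and the algorithm's random bits. Conditioning on these gives
$$\mathbb E[A\mathbf 1_J]\ge\frac14\Big(\mathbb E[U\mathbf 1_J]-\frac{2k\gamma}{100}\Big)\ge\frac14(0.73\gamma-6\eta)k\ge35\eta k.$$
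This contradicts (B.1). Hence $800T_0+r>cr/(\gamma^2\log(1/\gamma))$, and for small $\eta$,
$$T_0=\Omega\Big(\frac{r}{\eta^2\log(1/\eta)}\Big).\qquad\square$$
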